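# Bounded regret for almost every population in multi-agent bandits with an unknown analytic reward model

Claude

*Autonomous unpublished manuscript*

## Abstract

When finitely many agents repeatedly choose among the same arms, regret can stay bounded, because the agents who prefer an arm keep sampling it for everyone else. Existing results of this kind trust a reward model, and a policy that must be consistent on every reward table is known to gain nothing asymptotically from one. We show that this obstruction can be confined to a null set of agent features.

Suppose that agents arrive at positive rates, noise is sub-Gaussian, and mean rewards are analytic, or merely quasi-analytic, functions of the features. Fix any countable list of analytic parametric models, none of which need be correct. One policy has the following guarantee for every choice of distinct reward functions and almost every population. Each arm costs at most its Lai–Robbins regret. It costs only $O(1)$ if its reward function lies in a listed model with $d$ parameters and it is optimal for at least $d+1$ agents. The policy knows neither the model nor $d$.

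For Gaussian noise this is sharp. With $d$ agents or fewer, the full Lai–Robbins regret is necessary at almost every parameter of an irredundant model. In a non-quasi-analytic Denjoy–Carleman class it is necessary with any number of agents. We also show that Thompson sampling with a linear-or-unstructured Gaussian prior makes finitely many mistakes, at almost every linear instance, exactly when $d+3$ agents prefer each arm.

**Keywords:** Multi-agent bandit, Bounded regret, Model selection, Nonlinear rewards

## 1. Introduction

A platform that serves the same heterogeneous users again and again may be able to stop exploring. Kang and Kumar (2022) proved this for rewards that are linear in known $d$-dimensional features: if each arm is optimal for at least $d+1$ agents, every agent has bounded expected regret. They asked whether linearity can be relaxed, and later observed that exact knowledge of the model is hard to justify in practice [Kang and Kumar (2023)].

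The available lower bounds are discouraging. Consider a learner who has some candidate models but must also perform well when all of them are wrong. That learner pays as much as if every agent learned alone, even when one of the candidates is correct [Tirinzoni et al. (2023)].

This paper shows that bounded regret nevertheless needs neither linearity nor knowledge of a correct model. The lower bound chooses the reward function after the agents' features are fixed. We allow any analytic reward function, but ask for a guarantee only at almost every population. For agents who arrive at positive rates, we construct a single policy with

$$\limsup_{T\to\infty}\frac{E[Regret(T)]}{\log T}\le\sum_{m:\,|A_m|\le d(f_m)}\ \sum_{j\notin A_m}\frac{2}{\Delta_m^{(j)}},$$

and with bounded regret when the sum is empty (Theorem 5). Here $A_m$ is the set of agents who prefer arm $m$, and $\Delta_m^{(j)}$ is agent $j$'s gap. The number $d(f_m)$ is the least number of parameters of a listed model containing the arm's reward function. One list may contain all sparse polynomial models and all tanh networks.

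For Gaussian noise, the bound is matched at almost every parameter of irredundant models (Theorem 6). So $d$ agents who prefer an arm save the others nothing at the logarithmic scale, while $d+1$ agents remove the whole cost.

The reason is that $d$ agents can fit a model with $d$ parameters, and one more can test it. Up to a null set of features, a function from the model that matches an analytic reward function at $d+1$ agents is that reward function. We make this test stable under noise, uniformly over unknown reward functions of bounded smoothness. The exploitation of an arm then certifies a model for it, and the certified model releases all other agents from exploring it.

## 2. The problem setting

Let $A$ and $M$ be finite sets of agents and arms, with $|M|\ge2$. Agent $j$ has a feature vector $x_j\in\mathcal X=[0,1]^q$, and $x=(x_j)_{j\in A}$ is the *population*. "Almost every" refers to Lebesgue measure $\lambda$.

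Arm $m$ has an unknown reward function $f_m:\mathcal X\to\mathbb R$. The successive rewards of agent $j$ from arm $m$ equal $\mu_m^{(j)}:=f_m(x_j)$ plus independent, centered, 1-sub-Gaussian noise. We write

$$\mu_*^{(j)}=\max_m\mu_m^{(j)},\qquad \Delta_m^{(j)}=\mu_*^{(j)}-\mu_m^{(j)},\qquad A_m=\{j:\Delta_m^{(j)}=0\}.$$

At epoch $t=1,2,\dots$ an agent $a_t$ arrives and pulls an arm. A policy chooses this arm as a measurable, possibly randomized, function of $x$, $a_t$ and the history. In the first $t$ epochs, agent $j$ arrives $N^{(j)}(t)$ times and pulls arm $m$ a total of $N_m^{(j)}(t)$ times, with empirical mean $\overline X_m^{(j)}(t)$. The regret is

$$Regret(T)=\sum_{j,m}\Delta_m^{(j)}N_m^{(j)}(T).$$

Arrivals are exogenous and independent of the rewards, and their law does not depend on $(f,x)$. Throughout, we assume that for some $\rho\in(0,1]$,

$$E[\tau_{\rm arr}]<\infty,\qquad \tau_{\rm arr}:=\min\{t\ge1:N^{(j)}(u)\ge\rho u\ \text{ for all } j\in A,\ u\ge t\}.\tag{1}$$

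This covers the renewal arrivals of Kang and Kumar (2022). Indeed, take $c$ small and then $\rho$ small. By Chernoff's bound, except with probability exponentially small in $t$, calendar time $ct$ sees fewer than $t$ arrivals in total and at least $\rho t$ of each agent.

**Reward functions.** Fix a log-convex sequence $(W_s)_{s\ge0}$ with $W_0=1$ and $W_s\ge s!$. Its Denjoy–Carleman class is $\mathcal F=\bigcup_{k\ge1}\mathcal F_k$, where

$$\mathcal F_k=\{u\in C^\infty(\mathcal X):\|\partial^\alpha u\|_\infty\le k^{|\alpha|+1}W_{|\alpha|}\text{ for all }\alpha\}.$$

This is a vector space containing every function analytic near $\mathcal X$. It is *quasi-analytic* if

$$\sum_s W_s/W_{s+1}=\infty.\tag{2}$$

The main example is $W_s=s!$, which gives exactly the analytic functions.

An *instance* is a tuple $f=(f_m)_{m\in M}$ of pairwise distinct members of $\mathcal F$. Polynomials belong to $\mathcal F$, so the class places no restriction on the reward table of a population with distinct features.

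**Models.** The learner has a countable list of models $h_l:\mathcal X\times B_l\to\mathbb R$. Here $B_l\subset\mathbb R^{d_l}$ is a closed cube, $d_l\ge1$, and $h_l$ is real analytic near $\mathcal X\times B_l$. A model with unbounded parameters is listed once for each cube $[-k,k]^{d_l}$. Define

$$d(u)=\min\{d_l: u=h_l(\cdot,\beta)\text{ for some }\beta\in B_l\},$$

with $d(u)=\infty$ if no listed model contains $u$. Our condition for arm $m$ to cost bounded regret is

$$|A_m|\ge d(f_m)+1.\tag{3}$$

It holds with high probability in a large random population.

**Lemma 1.** *Let the $x_j$ be i.i.d. with a density. Suppose that each arm has $d(f_m)\le d$ and is optimal for a random agent with probability at least $p>0$. If $|A|\ge p^{-1}\max\{2d,\,8\log(|M|/\delta)\}$, then (3) holds for all arms with probability at least $1-\delta$.*

**Proof.** Chernoff's bound gives $P(|A_m|\le p|A|/2)\le e^{-p|A|/8}$. Sum over the arms. ∎

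## 3. Construction of the certified Upper Confidence Bounds

Assume (2) in this section. For a model $h$ with parameter cube $B\subset\mathbb R^d$ and a function $u\in\mathcal F$, define

$$Z(h,u,r,\eta)=\Big\{(z_0,\dots,z_d)\in\mathcal X^{d+1}:\ \exists\beta\in B,\ \max_i|h(z_i,\beta)-u(z_i)|\le r,\ \|h(\cdot,\beta)-u\|_\infty\ge\eta\Big\}.$$

This compact set consists of the groups of $d+1$ agents on which a bad predictor can pass for a good one. The function $u$ need not lie in the model.

The first lemma is Sontag's dimension count [Sontag (1996, 2002)], adapted to quasi-analytic $u$. The second makes it stable and uniform in $u$. Both are proved in Appendix A.

**Lemma 2.** *For every $u\in\mathcal F$ and $\eta>0$, the set $Z(h,u,0,\eta)$ is null. Also, for every instance and almost every population, each agent has a unique optimal arm.*

**Lemma 3.** *There are numbers $r_n\downarrow0$, all positive and depending only on $W$ and the list, such that*

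$$\lambda\big(Z(h_l,u,2r_n,1/n)\big)\le 2^{-n}/n\qquad\text{for all } l\le n,\ u\in\mathcal F_n.$$

Call $x$ *$n_0$-regular* for $f$ if, for all $n\ge n_0$, $l\le n$ and $m\in M$, no $d_l+1$ distinct agents have features in $Z(h_l,f_m,2r_n,1/n)$. If every $f_m$ lies in $\mathcal F_k$ and $n_0\ge k$, a union bound gives

$$\lambda\{x:x\text{ is not }n_0\text{-regular}\}\le|M|\,2^{|A|+1-n_0}.\tag{4}$$

After epoch $t$ we admit the first $n(t)$ models, where $n(t)$ is the largest $n$ with $r_n\ge t^{-1/3}$, or zero if there is none. Thus $n(t)\to\infty$.

The *leader* $\ell_j(t)$ of an agent who has already arrived is its most pulled arm, with ties broken in a fixed order. Let $L_m(t)=\{j:\ell_j(t)=m\}$. A *certificate* for arm $m$ is a pair $(l,\beta)$, with $l\le n(t)$ and $\beta\in B_l$, such that

$$d_l<|L_m(t)|\qquad\text{and}\qquad|h_l(x_i,\beta)-\overline X_m^{(i)}(t)|\le t^{-1/3}\quad\text{for all }i\in L_m(t).$$

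With $g(t)=\log(1+t\log^2t)$, the ordinary and counterfactual UCBs are

$$ucb_m^{(j)}(t)=\overline X_m^{(j)}(t)+\sqrt{\frac{2g(t)}{N_m^{(j)}(t)}},\qquad \widehat{ucb}_m^{(j)}(t)=\max_{(l,\beta)}h_l(x_j,\beta).\tag{5}$$

The maximum is over the certificates for $m$. It is defined to be $+\infty$ if there is none. Agent $j$ is *exempt* from arm $m$ after epoch $t$ if

$$m\ne\ell_j(t)\qquad\text{and}\qquad\widehat{ucb}_m^{(j)}(t)<\overline X^{(j)}_{\ell_j(t)}(t).\tag{6}$$

## 4. Certified Counterfactual UCB Algorithm

**Algorithm 1: Certified CFUCB**

For $t=0,1,2,\dots$:

1. Observe the arriving agent $j=a_{t+1}$.
2. If $j$ has an arm it has never pulled, pull one such arm and go to the next epoch.
3. Otherwise compute the leaders, the certificates and the bounds (5).
4. Among the arms from which $j$ is not exempt by (6), pull one with the largest $ucb_m^{(j)}(t)$.

The algorithm uses the features only to evaluate the listed models. Coordinates of $x_j$ that no model uses may therefore be unobserved, even if they affect the rewards.

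### 4.1 Analysis of Certified CFUCB

The key lemma says that exemptions are eventually safe, and that they are granted when (3) holds. All proofs for Section 4 are in Appendix A.

**Lemma 4.** *Let $x$ be $n_0$-regular for $f$, with unique optimal arms and all positive gaps at least $3\epsilon$. Suppose that $n(t)\ge\max\{n_0,1/\epsilon\}$, and that every agent has a leader whose empirical mean is within $\min\{\epsilon,t^{-1/3}\}$ of its true mean. Then:*

*(i) No agent is exempt from its optimal arm.*

*(ii) If every leader is optimal, and $f_m$ lies in a model $l\le n(t)$ with $d_l<|A_m|$, then every $j\notin A_m$ is exempt from $m$.*

This yields the main result.

**Theorem 5.** *Assume (1) and (2). For every instance $f$ and almost every population $x$, Algorithm 1 satisfies, for all $m\in M$ and $j\notin A_m$,*

$$\limsup_{T\to\infty}\frac{E[N_m^{(j)}(T)]}{\log T}\le\frac{2}{(\Delta_m^{(j)})^2},\qquad\text{and}\qquad\sup_TE[N_m^{(j)}(T)]<\infty\ \text{ if (3) holds}.$$

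*In particular, every agent has bounded expected regret if (3) holds for all arms.*

*The bounds are uniform in the following sense. For each $k\ge1$ and $\delta,\epsilon\in(0,1)$ there is a constant $C$, independent of $f$, $x$ and $T$, with this property. For every instance in $\mathcal F_k^M$, outside a set of populations of measure at most $\delta$, whenever all positive gaps are at least $3\epsilon$,*

$$E[N_m^{(j)}(T)]\le C+\frac{2g(T)}{(\Delta_m^{(j)}-2\epsilon)^2}\qquad\text{for all }T,\ m\text{ and }j\notin A_m.\tag{7}$$

*The second term can be dropped if $f_m$ lies in a model $l\le k$ with $d_l<|A_m|$.*

The constant $C$ also depends on $W$, the list, $|A|$, $|M|$ and the arrival law. It does not deteriorate when $f_m$ approaches a listed model without belonging to it.

For a finite list, all models can be admitted from the start, since the proof uses the admission rule only at large $t$. The algorithm then does not need the numbers $r_n$.

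### 4.2 Lower bounds

Call a policy *generically consistent* if, for every instance and almost every population, $E[Regret(T)]=o(T^\gamma)$ for all $\gamma>0$. Under (2), Algorithm 1 is generically consistent.

Call a model *irredundant* if, at some parameter $\beta$, the functions $\partial h(\cdot,\beta)/\partial\beta_i$, $i=1,\dots,d$, are linearly independent. The linear model $h(z,\beta)=z\cdot\beta$ is an example.

**Theorem 6.** *Let the noise be standard Gaussian. Assign to each arm an irredundant model $l(m)$, and put $f_m=h_{l(m)}(\cdot,\beta_m)$. Every generically consistent policy satisfies, for almost every $((\beta_m)_m,x)$,*

$$\liminf_{T\to\infty}\frac{E[Regret(T)]}{\log T}\ge\sum_{m:\,|A_m|\le d_{l(m)}}\ \sum_{j\notin A_m}\frac2{\Delta_m^{(j)}}.$$

*If its regret there is $O(\log T)$, then $\liminf_T E[N_m^{(j)}(T)]/\log T\ge2/(\Delta_m^{(j)})^2$ for each pair in the sum.*

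Under (2), Algorithm 1 attains this bound. When a linear model is known to be correct, $d$ generic agents per arm give bounded regret [Hao et al. (2020)]. For linear rewards, then, doing without that knowledge costs exactly one more agent per arm.

The next theorem shows that (2) is the exact boundary among Denjoy–Carleman classes.

**Theorem 7.** *Let the noise be standard Gaussian, and suppose that (2) fails. For every generically consistent policy, every instance and almost every population,*

$$\liminf_{T\to\infty}\frac{E[N_m^{(j)}(T)]}{\log T}\ge\frac2{(\Delta_m^{(j)})^2}\qquad\text{for all }m\text{ and all }j\notin A_m.$$

### 4.3 Comparison with Thompson sampling

A standard Bayesian policy also stops exploring without being sure of its model, but it needs two more agents per arm.

Fix features $x_j\in\mathbb R^d$, any $d$ of which are linearly independent, with $|A|\ge d\ge1$. Let the noise be standard Gaussian. Give the vectors $(\mu_m^{(j)})_{j\in A}$ independent priors of the following form:

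- With probability $w\in(0,1)$, the vector is *unstructured*, with law $N(0,I_{|A|})$.
- Otherwise it is *linear*, with $\mu_m^{(j)}=x_j\cdot\beta_m$ and $\beta_m\sim N(0,I_d)$.

Thompson sampling pulls each arm with its posterior probability of being optimal for the arriving agent.

**Theorem 8.** *Let the true means be $x_j\cdot\beta_m$. For almost every $(\beta_m)_m$, this policy almost surely satisfies, for all $m$ and $j\notin A_m$,*

$$(\Delta_m^{(j)})^2N_m^{(j)}(T)=\begin{cases}(2+o(1))\log T,&|A_m|\le d,\\(1+o(1))\log T,&|A_m|=d+1,\\ \Theta(\log\log T),&|A_m|=d+2,\\O(1),&|A_m|\ge d+3.\end{cases}$$

*The implied constants may depend on the sample path.*

Each agent beyond the $d$th multiplies the posterior weight of the unstructured model by roughly $t^{-1/2}$. Three such factors are needed to make the weight summable over time.

## 5. Concluding remarks

For quasi-analytic rewards and almost every population, the condition $|A_m|\ge d+1$ of Kang and Kumar (2022) gives bounded regret in any listed analytic model with $d$ parameters. The learner does not have to know the model, and keeps the Lai–Robbins guarantee when every listed model is wrong.

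Bounded regret under a known structure was studied by Lattimore and Munos (2014). For linear contextual rewards it was obtained by Hao et al. (2020) and Wu et al. (2020), and Jung et al. (2020) studied a single free rider. Papini et al. (2021) and Tirinzoni et al. (2022) select among linear representations, assuming that all are correct or that wrong ones are detectable under any policy. Kang and Kumar (2023) assume an oracle for the linear relations between agents. General model selection for contextual bandits [Foster et al. (2019); Pacchiano et al. (2020)] gives worst-case bounds that grow polynomially in $T$.

The closest work is Tirinzoni et al. (2023); see also Réda et al. (2021). They prove that nested representations cost as much as the largest one, and that including the tabular representation forces the full Lai–Robbins regret. Their policies must be consistent for every reward function in the class at a fixed set of contexts. Theorem 5 is compatible with this because its exceptional populations depend on $f$. Their result shows that this exceptional set cannot be removed.

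Several ingredients come from earlier work:

- Counterfactual UCBs are due to Kang and Kumar (2022). Restricting a classical index policy to arms that a model has not ruled out appears in Gupta et al. (2018). The ordinary index and its analysis follow Lattimore and Szepesvári (2020, Chapter 8).
- Noiseless identification from $d+1$ generic measurements is due to Sontag (1996, 2002). Alberti et al. (2026) give recent extensions.
- Deciding between hypotheses outside a null set of parameters goes back to Cover (1973).
- The lower bounds use the change of measure of Lai and Robbins (1985).
- The factor $t^{-1/2}$ per dimension is that of Schwarz (1978). Hong et al. (2022) bound the Bayesian regret of Thompson sampling with mixture priors.

The results have limits. For infinite lists the numbers $r_n$ come from compactness, and $C$ is not explicit. Finding certificates may be computationally hard for nonlinear models. Theorem 8 concerns sample paths, and we do not prove its analogue in expectation.

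## Appendix A. Proofs of the Lemmas and Theorems

We use the Denjoy–Carleman theorem in the following form [Hörmander (1990), Section 1.3]. Consider smooth functions of one variable with $|\psi^{(s)}|\le K^{s+1}W_s$ for some $K$ and all $s$.

- If (2) holds, such a function on an interval is zero whenever it and all its derivatives vanish at one point.
- If (2) fails, there is a nonzero such function on $\mathbb R$ with compact support.

By restricting to line segments, (2) implies that a nonzero member of $\mathcal F$ vanishes to at most finite order at each interior point of $\mathcal X$.

### Proof of Lemma 2

The boundary of $\mathcal X$ is null, so we consider only interior points. Put $G(z,\beta)=h(z,\beta)-u(z)$. Suppose that $G(\cdot,\beta)$ is not identically zero but vanishes at $z_0,\dots,z_d$. It belongs to $\mathcal F$, so it has a nonzero derivative of least order at each $z_i$. Hence there are multi-indices $\alpha_i$ with

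$$\partial_z^{\alpha_i}G(z_i,\beta)=0,\qquad\nabla_z\partial_z^{\alpha_i}G(z_i,\beta)\ne0,\qquad i=0,\dots,d.\tag{8}$$

Fix $(\alpha_0,\dots,\alpha_d)$ and let $\beta$ range over an open neighborhood of $B$. The $i$th equation in (8) has nonzero gradient in $z_i$ and involves none of the other points. The $d+1$ equations therefore have independent gradients. They define a smooth manifold of dimension

$$q(d+1)+d-(d+1)=q(d+1)-1.$$

Its projection to $\mathcal X^{d+1}$ is null. A countable union over the multi-indices proves the first claim.

The same argument with one point and no parameter shows that the zero set of $f_m-f_{m'}$ is null for $m\ne m'$. This proves the second claim. ∎

### Proof of Lemma 3

Fix a model $h$, an integer $n$ and $\eta>0$. It suffices to show that

$$\lim_{r\downarrow0}\ \sup_{u\in\mathcal F_n}\lambda(Z(h,u,r,\eta))=0,$$

since each $r_n$ must meet only finitely many such requirements.

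Suppose otherwise. Then there are $b>0$, numbers $e_s\downarrow0$ and functions $u_s\in\mathcal F_n$ with $\lambda(Z(h,u_s,e_s,\eta))\ge b$. By the Arzelà–Ascoli theorem applied to all derivatives, $\mathcal F_n$ is compact in the supremum norm. So we may assume that $u_s\to u\in\mathcal F_n$ uniformly. For large $s$,

$$Z(h,u_s,e_s,\eta)\subset Z\big(h,u,\,e_s+\|u_s-u\|_\infty,\,\eta/2\big).$$

Because $B$ is compact, the sets $Z(h,u,r,\eta/2)$ decrease to $Z(h,u,0,\eta/2)$ as $r\downarrow0$. Their measures tend to zero by Lemma 2, a contradiction. ∎

### Proof of Lemma 4

Let $(l,\beta)$ be a certificate for an arm $m$. At each agent $i\in L_m(t)$, of whom there are at least $d_l+1$,

$$|h_l(x_i,\beta)-f_m(x_i)|\le2t^{-1/3}\le2r_{n(t)}.$$

Regularity gives $\|h_l(\cdot,\beta)-f_m\|_\infty<1/n(t)\le\epsilon$. So each $\widehat{ucb}_m^{(j)}(t)$ is either infinite or within $\epsilon$ of $\mu_m^{(j)}$.

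For (i), an agent is never exempt from its leader. If its optimal arm $m$ is not its leader, then

$$\widehat{ucb}_m^{(j)}(t)\ge\mu_*^{(j)}-\epsilon>\mu^{(j)}_{\ell_j(t)}+\epsilon\ge\overline X^{(j)}_{\ell_j(t)}(t).$$

For (ii), we have $L_m(t)=A_m$, so the true parameter is a certificate. For $j\notin A_m$ it follows that

$$\widehat{ucb}_m^{(j)}(t)\le\mu_m^{(j)}+\epsilon<\mu_*^{(j)}-\epsilon\le\overline X^{(j)}_{\ell_j(t)}(t).\qquad∎$$

### Proof of Theorem 5

We prove the uniform statement. Choose $n_0\ge k$ so that the right side of (4) is at most $\delta$. Let $x$ be $n_0$-regular, with unique optimal arms $m_j^*$ and positive gaps at least $3\epsilon$. Write $Y_{m,s}^{(j)}$ for the mean of the first $s$ rewards in agent $j$'s reward sequence for arm $m$.

*Step 1: an integrable waiting time.* Let $\sigma\ge1$ be the least integer such that

$$|Y_{m,s}^{(j)}-\mu_m^{(j)}|\le\min\{\epsilon,s^{-2/5}\}\qquad\text{for all }j,\ m\text{ and }s\ge\sigma.$$

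The sub-Gaussian bound gives

$$P(\sigma>s)\le2|A||M|\sum_{v\ge s}\exp\big(-\tfrac12\min\{v\epsilon^2,v^{1/5}\}\big),$$

which is summable in $s$.

Let $\tau_{\rm opt}$ be the least $t\ge1$ such that

$$Y^{(j)}_{m_j^*,s}+\sqrt{2g(t)/s}\ge\mu_*^{(j)}-\epsilon\qquad\text{for all }j\text{ and }s\ge1.$$

Since $g$ increases, this inequality persists after $\tau_{\rm opt}$. Moreover,

$$P(\tau_{\rm opt}>t)\le|A|\sum_{s\ge1}e^{-g(t)-s\epsilon^2/2}\le\frac{2|A|}{\epsilon^2(1+t\log^2t)},$$

which is summable in $t$.

Choose a deterministic $t_0$ such that all $t\ge t_0$ satisfy

$$n(t)\ge\max\{n_0,1/\epsilon\},\qquad(\rho t/|M|)^{-2/5}\le t^{-1/3},\qquad1+\frac{2g(t)}{\epsilon^2}<\frac{\rho t}{2|M|}.$$

Put $\tau=\max\{t_0,\tau_{\rm arr},\tau_{\rm opt},\lceil|M|\sigma/\rho\rceil\}$. Then $E[\tau]$ has a finite bound independent of $f$ and $x$.

For $t\ge\tau$, each agent has pulled every arm, and its leader has at least $\rho t/|M|\ge\sigma$ pulls. So the hypotheses of Lemma 4 hold.

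*Step 2: the logarithmic bound.* Suppose that $j\notin A_m$ pulls $m$ at epoch $t+1$, where $t\ge\tau$. By Lemma 4(i) its optimal arm is available, so $ucb_m^{(j)}(t)\ge\mu_*^{(j)}-\epsilon$. Thus either $N_m^{(j)}(t)<\sigma\le\tau$, or

$$\sqrt{2g(t)/N_m^{(j)}(t)}\ge\Delta_m^{(j)}-2\epsilon.$$

Considering the last pull up to epoch $T$, we obtain the pathwise bound

$$N_m^{(j)}(T)\le\tau+1+\frac{2g(T)}{(\Delta_m^{(j)}-2\epsilon)^2}.\tag{9}$$

Taking expectations proves (7).

*Step 3: the constant bound.* Let $t\ge2|M|\tau/\rho$. By (9) and the choice of $t_0$, every suboptimal pair has fewer than $\rho t/|M|$ pulls. Hence all leaders are optimal.

If $f_m$ lies in a model $l\le k$ with $d_l<|A_m|$, Lemma 4(ii) exempts every $j\notin A_m$ from $m$ at all such $t$. Therefore $N_m^{(j)}(T)\le2|M|\tau/\rho+1$ for all $T$. This proves the uniform statement.

Finally, fix any instance. Take $k$ so large that $f\in\mathcal F_k^M$ and that each finite $d(f_m)$ is attained among the first $k$ models. By (4) and Lemma 2, almost every population has unique optimal arms and is $n_0$-regular for some $n_0\ge k$. Apply Steps 1–3 there, and let $\epsilon\downarrow0$ after $T\to\infty$ in (7). ∎

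### Proof of Theorem 6

We first record the usual change of measure. Say that a policy, given $x$, is *consistent at* a reward table if its expected regret there is $o(T^\gamma)$ for all $\gamma>0$.

**Lemma 9.** *Let the noise be standard Gaussian, and let a policy be consistent at tables $\mu$ and $\tilde\mu$. Suppose that arm $m$ is suboptimal for $j$ under $\mu$ and uniquely optimal for $j$ under $\tilde\mu$. Then*

$$\liminf_{T\to\infty}\frac1{\log T}\sum_{i,m'}\big(\mu_{m'}^{(i)}-\tilde\mu_{m'}^{(i)}\big)^2E_\mu[N_{m'}^{(i)}(T)]\ge2.$$

**Proof.** Let $H=\{N_m^{(j)}(T)<\rho T/2\}$. Markov's inequality gives $P_\mu(H)\to1$. On $H$, either $\tau_{\rm arr}>T$ or $j$ pulls other arms at least $\rho T/2$ times. So (1) and Markov's inequality give $P_{\tilde\mu}(H)=o(T^{\gamma-1})$ for all $\gamma>0$.

The sum in the statement is twice the relative entropy between the two laws of the history. By data processing, that relative entropy is at least $P_\mu(H)\log(1/P_{\tilde\mu}(H))-\log2$. ∎

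We now prove the theorem. In an irredundant model, $h(z,\cdot)$ is a nonconstant analytic function for some $z$. So any fixed function arises from a null set of parameters, and the $f_m$ are distinct for almost every parameter tuple. By Fubini's theorem, the policy is consistent at the true table for almost every $((\beta_m)_m,x)$. All sets used here and below are jointly Borel, since the expected regret at each horizon is a Borel function of $x$ and the table.

*Step 1: consistency at almost every vector of means.* Fix $m$ and the functions of the other arms. Let $\mathcal C_x$ be the set of $v\in\mathbb R^A$ such that the policy is consistent when the means of arm $m$ are replaced by $v$.

Every polynomial $p$ of degree at most $|A|$, with finitely many exceptions, gives an instance when used as $f_m$. So $(p(x_i))_{i\in A}\in\mathcal C_x$ for almost every $x$. By Fubini's theorem, for almost every $x$ this holds for almost every $p$.

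Evaluation at $|A|$ distinct points maps these polynomials linearly onto $\mathbb R^A$. Hence $\mathcal C_x$ has full measure for almost every $x$. For each proper subset $I$ of $A$, the set

$$\mathcal Y_{x,I}=\{y\in\mathbb R^I:(y,y')\in\mathcal C_x\text{ for almost every }y'\in\mathbb R^{A\setminus I}\}$$

then has full measure too.

*Step 2: the true means of at most $d$ agents are typical.* Write $h=h_{l(m)}$ and $d=d_{l(m)}$. By irredundancy, the analytic function

$$(z_1,\dots,z_d,\beta)\mapsto\det\big(\partial_{\beta_b}h(z_a,\beta)\big)_{a,b\le d}$$

is not identically zero, so it is nonzero almost everywhere.

Consequently, for $|I|\le d$ and almost every $x$, the map $\beta\mapsto(h(x_i,\beta))_{i\in I}$ is a submersion at almost every $\beta$. Preimages of null sets under this map are null. So for almost every $(\beta_m,x)$,

$$(\mu_m^{(i)})_{i\in I}\in\mathcal Y_{x,I}\qquad\text{for all proper }I\subset A\text{ with }|I|\le d.\tag{10}$$

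By Fubini's theorem, (10) holds for all arms at almost every $((\beta_m)_m,x)$.

*Step 3: the information constraint.* Take any sequence of horizons along which $E[Regret(T)]/\log T$ is bounded. If there is none, the theorem is trivial. Pass to a subsequence on which $E[N_m^{(i)}(T)]/\log T\to\nu_m^{(i)}<\infty$ for every suboptimal pair.

Let $|A_m|\le d_{l(m)}$, $j\notin A_m$ and $\eta>0$. By (10) with $I=A_m$, there is $v\in\mathcal C_x$ such that:

- $v_i=\mu_m^{(i)}$ for $i\in A_m$;
- $\mu_*^{(j)}<v_j<\mu_*^{(j)}+\eta$;
- $|v_i-\mu_m^{(i)}|<\eta$ for all other $i$.

Lemma 9 gives

$$(\Delta_m^{(j)}+\eta)^2\nu_m^{(j)}+\eta^2\sum_{i\notin A_m}\nu_m^{(i)}\ge2.$$

Letting $\eta\downarrow0$ gives $\nu_m^{(j)}\ge2/(\Delta_m^{(j)})^2$. Both claims follow by starting from horizons that attain the relevant lower limit. ∎

### Proof of Theorem 7

Take the compactly supported function $\psi$ from the Denjoy–Carleman theorem, translated and scaled so that $\psi(0)=1$. Put

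$$b_{c,r}(z)=\prod_{i=1}^q\psi\big((z_i-c_i)/r\big).$$

Log-convexity and $W_0=1$ give $W_sW_{s'}\le W_{s+s'}$, so $b_{c,r}\in\mathcal F$.

Fix $f$. Consider the instances obtained by adding $\theta b_{c,r}$ to one $f_m$, with $\theta$, $c$ and $r>0$ rational. There are countably many. So for almost every $x$, the features are distinct and the policy is consistent at $f$ and at all of these instances.

Fix such an $x$, a pair $j\notin A_m$, and $\eta>0$. Choose $r$ small and then $c$ close to $x_j$, so that $b_{c,r}$ is nonzero at $x_j$ and zero at all other agents. Choose a rational $\theta$ with

$$\Delta_m^{(j)}<\theta b_{c,r}(x_j)<\Delta_m^{(j)}+\eta,$$

avoiding the finitely many values that make two reward functions equal. The new table differs from the old one only at $(j,m)$. Apply Lemma 9 and let $\eta\downarrow0$. ∎

### Proof of Theorem 8

Condition on the arrival sequence, and let $\Pi_t$ be the posterior after $t$ epochs.

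*Step 1: optimal arms dominate.* Work first under the joint law of the prior and the observations. Optimal arms are almost surely unique. By martingale convergence, each $\Pi_t(m\text{ is optimal for }j)$ converges to the conditional probability given the infinite history. This limit is almost surely positive for the true optimal arm $m_j^*$.

The conditional Borel–Cantelli lemma shows that $j$ pulls $m_j^*$ infinitely often. So $m_j^*$ has the largest limiting empirical mean among the arms that $j$ pulls infinitely often. It is therefore determined by the infinite history, and its posterior probability tends to one. The martingale strong law now gives

$$N^{(j)}_{m_j^*}(t)\ge\rho t/2\qquad\text{for all large }t.\tag{11}$$

The event that all arms are linear has positive prior probability. These conclusions thus hold almost surely for almost every $(\beta_m)_m$. Below, $t$ is large, and $c,C>0$ may depend on the sample path and change from line to line.

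*Step 2: the weight of the unstructured model.* Fix $m$. Write $n_i=N_m^{(i)}(t)$ and $y_i=\overline X_m^{(i)}(t)$, with $y_i=0$ if $n_i=0$. The $y_i$ are bounded in $t$. Put

$$V=I_d+\sum_in_ix_ix_i^\top,\qquad\chi_t=\min_\beta\Big\{|\beta|^2+\sum_in_i(x_i\cdot\beta-y_i)^2\Big\}.$$

Evaluating at the true parameter and using the law of the iterated logarithm gives $0\le\chi_t\le C\log\log t$.

Up to a common factor, the marginal likelihoods of the unstructured and linear components are

$$\prod_i(1+n_i)^{-1/2}\exp\Big(-\frac{n_iy_i^2}{2(1+n_i)}\Big)\qquad\text{and}\qquad(\det V)^{-1/2}e^{-\chi_t/2}.$$

The matrix $V$ lies between constant multiples of $\sum_i(1+n_i)x_ix_i^\top$. By the Cauchy–Binet formula and general position, $\det V$ is comparable to the product of the $d$ largest numbers $1+n_i$. The ratio of the two likelihoods is therefore comparable to $e^{\chi_t/2}\prod(1+n_i)^{-1/2}$, where the product omits those $d$ indices.

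Let $\kappa=\max\{|A_m|-d,0\}$ and $U(t)=1+\max_{i\notin A_m}N_m^{(i)}(t)$. We may assume $A_m\ne A$. Among the remaining numbers $1+n_i$, at least $\kappa$ are of order $t$ by (11), and at most $\kappa$ exceed $U(t)$. So the posterior weight $w_t$ of the unstructured component satisfies

$$c\,t^{-\kappa/2}U(t)^{-|A|/2}\le w_t\le t^{-\kappa/2}(\log t)^C.\tag{12}$$

*Step 3: the probability of a mistake.* In the unstructured component, entry $i$ has posterior law $N\big(n_iy_i/(1+n_i),\,1/(1+n_i)\big)$. In the linear component, for $n_i\ge1$, it is Gaussian with variance at most $1/n_i$ and mean within $\sqrt{\chi_t/n_i}$ of $y_i$.

Fix $\epsilon>0$. By (11), in either component, the posterior probability that an optimal entry is more than $\epsilon$ from its true value is at most $e^{-ct}$. If $|A_m|\ge d$, the same holds in the linear component for every entry of arm $m$, since each is a fixed linear combination of $d$ optimal entries.

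Fix $j\notin A_m$. Write $\Delta=\Delta_m^{(j)}$, $s=N_m^{(j)}(t)$ and $p_t=\Pi_t(m\text{ is optimal for }j)$. We claim that for every small $\eta>0$,

$$c\,t^{-\kappa/2}U(t)^{-|A|/2}e^{-(1+\eta)\Delta^2s/2}\le p_t\le t^{-\kappa/2}(\log t)^Ce^{-(1-\eta)\Delta^2s/2}+e^{-ct}.\tag{13}$$

Choose $\epsilon$ small in terms of $\eta$ and $\Delta$. Once $s$ exceeds a path-dependent constant, both $y_j$ and $sy_j/(1+s)$ are within $\epsilon$ of $\mu_m^{(j)}$. Smaller values of $s$ affect only the constants.

For the upper bound, up to an error $e^{-ct}$, the posterior draw of entry $(j,m)$ must exceed $\mu_*^{(j)}-\epsilon$.

- The unstructured component contributes at most $Cw_te^{-s(\Delta-2\epsilon)^2/2}$.
- If $|A_m|\ge d$, the linear component contributes at most $e^{-ct}$.
- If $|A_m|<d$, then $\kappa=0$, and the linear component contributes at most
$$\exp\Big(-\tfrac12\big(\sqrt s(\Delta-2\epsilon)-\sqrt{\chi_t}\big)_+^2\Big)\le(\log t)^Ce^{-(1-\epsilon)s(\Delta-2\epsilon)^2/2}.$$
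Here we used $(a-b)_+^2\ge(1-\epsilon)a^2-b^2/\epsilon$ for $a,b\ge0$.

For the lower bound, it suffices that entry $(j,m)$ exceed $\mu_*^{(j)}+\epsilon$ while no other entry of agent $j$ does. These events are independent, because the posterior factorizes over arms. The second has probability tending to one, by Step 1 and the concentration of the optimal entry. The first has probability at least $cw_te^{-(1+\eta)\Delta^2s/2}$ by the Gaussian tail lower bound. Together with (12), this proves (13).

*Step 4: counting mistakes.* Write $N(t)=N_m^{(j)}(t)$, and define the total pull probability accumulated at level $s$ by

$$\Lambda_s=\sum_{t:\ a_{t+1}=j,\ N(t)=s}p_t.$$

For $u>0$,

$$P(\Lambda_s>u)\le e^{1-u},\qquad P\big(\Lambda_s\le u,\ \sup_tN(t)>s\big)\le u.$$

For the first inequality, take the exponential of the running sum and set it to zero when level $s$ is left. This is a supermartingale, since $(1-p)e^p\le1$, and Ville's inequality applies. The second follows by summing the conditional probabilities of leaving level $s$ while the running sum is at most $u$.

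By Borel–Cantelli, almost surely $\Lambda_s\le C(1+s)$ for all $s$, and $\Lambda_s\ge s^{-2}$ for every sufficiently large level $s$ that is left.

Apply the latter to $s=N(T)-1$, if this is large. Every epoch at that level has $s\le t<T$, so (13) gives

$$s^{-2}\le e^{-(1-\eta)\Delta^2s/2}\sum_{t=3}^Tt^{-\kappa/2}(\log t)^C+Ce^{-cs}.$$

Consequently,

$$(1-2\eta)\frac{\Delta^2}2N(T)\le C+\log\sum_{t=3}^Tt^{-\kappa/2}(\log t)^C.$$

The right side is $(1-\kappa/2+o(1))\log T$ for $\kappa\le1$. It is $O(\log\log T)$ for $\kappa=2$, and $O(1)$ for $\kappa\ge3$. Since $\eta$ is arbitrary, this proves all four upper bounds.

For the lower bounds, let $\kappa\le2$. Sum the left inequality of (13) over agent $j$'s arrivals, starting from a sufficiently large fixed $t_1$:

$$c\,U(T)^{-|A|/2}e^{-(1+\eta)\Delta^2N(T)/2}\sum_{t_1\le t<T:\ a_{t+1}=j}t^{-\kappa/2}\le\sum_{s\le N(T)}\Lambda_s\le C\,U(T)^2.$$

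By (1) and summation by parts, the sum over $t$ is at least $cT^{1-\kappa/2}$ for $\kappa\le1$, and at least $c\log T$ for $\kappa=2$. The upper bounds, applied to every agent outside $A_m$, give $\log U(T)=o(\log T)$ in the first case and $\log U(T)=o(\log\log T)$ in the second.

Take logarithms and let $\eta\downarrow0$. This yields $\liminf_T\Delta^2N(T)/\log T\ge2-\kappa$ for $\kappa\le1$, and $\liminf_T\Delta^2N(T)/\log\log T\ge2$ for $\kappa=2$. ∎
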